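# Hypothetical reasoning by possibilistic resolution : variable certainty weights, short refutations and a tight lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract :** In possibilistic logic the weight of a clause may be a function of hypotheses, so that one resolution derivation answers a question for all environments at once. This paper determines the worst-case cost of doing so, up to a constant factor in the exponent. We consider propositional bases on $n$ atoms, made of polynomially many clauses of bounded width, in which each environment taken alone has an optimal refutation of polynomial length. A derivation with $n^{O(\sqrt{n\log n})}$ lines always suffices. When the width bound and the degrees of the polynomials are large enough constants, we construct bases which need $n^{\Omega(\sqrt{n\log n})}$ lines, however complicated the derived weights are as functions of the hypotheses. It also follows that the size-width relation of Ben-Sasson and Wigderson is optimal, up to a constant factor, for refutations of polynomial length. The example of Bonet and Galesi left a factor $\sqrt{\log n}$.

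## 1. Introduction

Reasoning under hypotheses has been mechanized in several ways. De Kleer's A.T.M.S. [9] labels a conclusion with the environments in which it holds. Dubois, Lang and Prade [10] prove that resolution is sound and complete for necessity-valued clauses, and then let weights vary. Predicates regarded as hypotheses are moved into the weights, and the weight finally attached to the empty clause gives the result in every environment. Symbolic weights have since been studied by Benferhat and Prade [4] and by Cayrol, Dubois and Touazi [7]. Such a computation is of course hard if one of the environments is hard. An explicit list of environments may also be long, but weights can be stored as shared expressions. We therefore ask what the method of [10] costs when every environment is easy and the size of the weights is not charged at all.

Known results give a first estimate. Ben-Sasson and Wigderson [3], following Clegg, Edmonds and Impagliazzo [8], show that a refutation of polynomial length can be replaced by one of width $O(\sqrt{n\log n})$. This leads to the upper bound $n^{O(\sqrt{n\log n})}$. Bonet and Galesi [6] give formulas with short refutations which need width $\Omega(\sqrt n)$. Combined with a standard random restriction [5], they yield the lower bound $2^{\Omega(\sqrt n)}$. Atserias, Lauria and Nordström [1] show that a formula refutable in width $h$ may need length $n^{\Omega(h)}$, but their formulas are hard in themselves. Atserias and Müller [2] show that finding short refutations is NP-hard, which gives conditional lower bounds for all algorithms.

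Here we close the gap of $(\log n)^{3/2}$ between the two exponents, unconditionally, by showing that the upper bound is the true one. The hard base is derived from the coloured local search formulas of Krajíček, Skelley and Thapen [12], [17]. Its variables are compressed by sums modulo 2, as in Razborov [15], and the proof is an adversary argument in the sense of Pudlák [14]. The main difficulty is that the adversary must defeat an arbitrary small collection of clauses, many of them wider than a winning refutation needs to be. We overcome it with a polynomial which tells the adversary which atoms may be made true. Lastly, we deduce that the width bound of [3] cannot be improved for refutations of polynomial length. We know of no earlier example which attains it.

## 2. Background

We adopt the following conventions.

- A clause is a set of literals without a complementary pair. Its *width* is its number of literals, and $\mathrm{var}(C)$ is its set of atoms. The empty clause is $\emptyset$.
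- A *refutation* of a set of clauses is a sequence ending with $\emptyset$. Each member belongs to the set, or contains an earlier member (weakening), or contains $A\vee B$ for earlier members $A\vee a$ and $B\vee\neg a$. Weakenings can be removed without increasing length or width.
- If atoms or truth values are substituted for atoms, and the clauses which become tautologies are deleted, a refutation remains a refutation.
- $(C\ (N\ \alpha))$ means that the necessity of $C$ is at least $\alpha$. The inconsistency degree of a base is the largest $\alpha$ such that the clauses of weight at least $\alpha$ are unsatisfiable, and is 0 if there is none. A refutation of these clauses is called *optimal*. Deduction reduces to computing this degree [10].

We use the following theorem of Ben-Sasson and Wigderson [3].

(BW) *If a set of clauses of width at most $k$ on $n$ atoms has a refutation of length $S$, then it has a refutation of width $k+O(\sqrt{n\ln S})$.*

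We also use the usual estimates for a binomial variable $Y$ of mean $\mu$:
$$\Pr(Y\le\mu/2)\le e^{-\mu/8},\qquad \Pr(Y\ge b)\le(e\mu/b)^b .$$

## 3. Resolution with variable certainty weights

Hypotheses are kept apart from the atoms, and an *environment* $e$ gives a value to each of them. A base $\mathcal H$ is a finite set of lines $(C\ (N\ \varphi))$, where $\varphi$ maps environments to $[0,1]$. We write $\mathrm{Inc}(e)$ for the inconsistency degree of the numerical base obtained in $e$.

A *derivation* starts from lines of $\mathcal H$ and trivial lines $(C\ (N\ 0))$. It may weaken a clause, and it may use the rules

$$\frac{(A\vee a\ (N\ \varphi))\qquad (B\vee\neg a\ (N\ \psi))}{(A\vee B\ (N\ \min(\varphi,\psi)))}\tag{1}$$

$$\frac{(C\ (N\ \varphi))\qquad (C\ (N\ \psi))}{(C\ (N\ \max(\varphi,\psi)))}\tag{2}$$

Rule (2) merges proof paths. By induction, a derived line $(\emptyset\ (N\ \varphi))$ satisfies $\varphi\le\mathrm{Inc}$. The derivation is *complete* if it ends with such a line and $\varphi=\mathrm{Inc}$.

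**Theorem 1 :** *Let $\mathcal H$ have $n$ atoms and clauses of width at most $k$. Suppose that each environment with $\mathrm{Inc}(e)>0$ has an optimal refutation of length at most $S$. Then there is a complete derivation with $2|\mathcal H|+n^{O(k+\sqrt{n\ln S})}$ lines.*

**Proof :** By (BW), each such environment has an optimal refutation of width at most $h=k+O(\sqrt{n\ln S})$. There are $Q\le(2n+1)^h$ clauses of width at most $h$. Keep a current line for each, initially of weight 0, and merge the lines of $\mathcal H$ into them.

Now perform $Q$ rounds. In each round, resolve every pair of current lines whose resolvent has width at most $h$, and merge the result into the current line of that resolvent. After round $i$, every clause derivable in width $h$ and depth $i$ from the clauses of weight at least $\mathrm{Inc}(e)$ has weight at least $\mathrm{Inc}(e)$ in $e$. Depth $Q$ is enough to reach $\emptyset$. The number of lines is at most $2|\mathcal H|+Q+2Q^3$. Q.E.D.

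Lower bounds rest on the following observation.

(O) *Let $\Pi$ be the set of clauses occurring in a complete derivation. If $\mathrm{Inc}(e)>0$, the clauses of $\mathcal H$ having positive weight in $e$ have a refutation inside $\Pi$.*

Indeed, it suffices to keep the lines whose weight is positive in $e$. If the conclusion of (1) is kept, so are both premises. If the conclusion of (2) is kept, so is one premise.

*N.B. :* As in [10], Boolean hypotheses may also be moved back into the clauses and resolved upon. Observation (O) then holds for the clauses with their hypothesis literals erased, provided we also discard the lines containing a hypothesis literal true in $e$. Our lower bound therefore covers this variant. What we exclude is moving into a weight an atom which is not a hypothesis.

## 4. A base which is easy in every environment

Let $n$ be a large power of 2, and put $s=6\log_2 n$ and $D=140$. The base will have $4n$ atoms. We first define a set of clauses on many more symbols, which we call *variables* to distinguish them from atoms.

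The *nodes* are a root, at level 0, and the pairs $(\ell,c)$ with level $1\le\ell\le n$ and *label* $c\in\{0,1\}^s$. There are $n^7+1$ nodes.

- Each node $v$ other than the root has *data variables* $x_{v,1},\dots,x_{v,n}$, whose disjunction is $X_v$. For the root, $X_v=\emptyset$.
- Each node $v$ of level less than $n$ has *pointer variables* $p_{v,1},\dots,p_{v,s}$. The clause of $s$ literals which is false exactly when these spell $c$ is written $[p_v\ne c]$.

The set $\Psi$ consists of the clauses

$$[p_v\ne c]\vee\neg x_{u,j}\vee X_v\qquad(v\text{ of level }\ell<n,\ \ u=(\ell+1,c),\ \ 1\le j\le n),\tag{3}$$

$$X_v\qquad(v\text{ of level }n).\tag{4}$$

If we call $v$ marked when $X_v$ holds, they say that the last level is marked, and that a node pointing to a marked node is marked. But the root cannot be marked.

Each clause $l_1\vee\dots\vee l_q$ of $\Psi$ is now split, with its own *link variables* $y_0,\dots,y_q$, into

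$$\neg y_0,\qquad y_{i-1}\vee l_i\vee\neg y_i\quad(1\le i\le q),\qquad y_q.\tag{5}$$

Pointer and link variables together are the *control variables*. There are at most $n^{16}$ of them.

Finally, each control variable $g$ is replaced by the sum modulo 2 of new variables $g_1,\dots,g_D$. Thus a clause (5) gives one clause for each assignment of the relevant $g_i$ which makes its control literals false. That clause excludes the assignment and retains the data literal, if any. Let $\Phi$ be the resulting set. It has polynomially many clauses, of width at most $3D=420$.

An environment is a map $\sigma$ from the variables of $\Phi$ to the $4n$ atoms. The Boolean hypotheses are the binary digits of its values. For every $C\in\Phi$ and every map $\tau$ from the variables of $C$ to the atoms, the base $\mathcal H_n$ contains
$$(\tau(C)\ (N\ \varphi_\tau)),\qquad \varphi_\tau(\sigma)=1\text{ if }\sigma\text{ extends }\tau,\text{ and }0\text{ otherwise}.$$
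Tautologies are omitted. The base has polynomial size, and each weight is the minimum of $O(\log n)$ hypothesis literals. In the environment $\sigma$, the clauses of positive weight form $\sigma(\Phi)$.

**Theorem 2 :** *In every environment, $\mathcal H_n$ has inconsistency degree 1 and an optimal refutation of length $n^{O(1)}$.*

**Proof :** It is enough to refute $\Phi$ in polynomial length and then apply $\sigma$.

Resolving along (5) recovers the clauses of $\Psi$. We derive the clauses $X_v$ by decreasing level, starting from (4). Given $X_u$ for $u=(\ell+1,c)$, the $n$ corresponding clauses (3) give $[p_v\ne c]\vee X_v$. These $2^s$ clauses give $X_v$ by a complete binary tree of resolutions. At the root we obtain $\emptyset$.

This refutation has polynomial length, and no clause has more than $s+2$ control variables. When the sums are substituted, each clause therefore becomes at most $2^{D(s+2)}=n^{O(1)}$ clauses. Each of these is obtained from the expanded premises by one resolution if the pivot is a data variable, and by a binary tree on $g_1,\dots,g_D$ if the pivot is a control variable $g$. Q.E.D.

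**Remark :** Negated hypotheses are not essential. Take instead a graded hypothesis $h_{z,a}\in[0,1]$ for each variable $z$ and atom $a$, and put $\theta=\min_z\max_a h_{z,a}$. Give $\tau(C)$ the weight $\min(\theta,\min_{z\in\mathrm{var}(C)}h_{z,\tau(z)})$. Then $\mathrm{Inc}=\theta$, and a short optimal refutation is obtained by sending each $z$ to a maximizing atom. The sets $\sigma(\Phi)$ still arise from 0-1 environments, so the lower bound below holds for this base too.

## 5. The lower bound

Put $W=\sqrt{n\ln n}$ and $t=\lfloor W/200\rfloor$. All estimates are for $n$ large enough.

**Theorem 3 :** *For every set $\Pi$ of at most $n^{t/8}$ clauses on the $4n$ atoms, there is a map $\sigma$ such that $\sigma(\Phi)$ has no refutation inside $\Pi$. Consequently every complete derivation from $\mathcal H_n$ contains more than $n^{W/2000}$ distinct clauses.*

**Proof :** The second statement follows from the first by (O). For the first, we add to $\Pi$ all clauses of width at most $3D$, so that now $|\Pi|\le n^{t/7}$. Lemmas 3.1 to 3.4 construct $\sigma$, and Lemma 3.5 gives the moves of the adversary.

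Group the atoms into $n$ data pairs and $n$ control pairs.

**Lemma 3.1 :** *One can choose a live atom in each pair, and a truth value for the other atom, so that every clause of $\Pi$ of width greater than $n^{0.6}$ is made true.*

**Proof :** Make all choices uniformly and independently. Such a clause meets at least $n^{0.6}/2$ pairs, and each of them makes it true with probability at least $1/4$. Now $|\Pi|\,(3/4)^{n^{0.6}/2}<1$. Q.E.D.

This leaves $n$ live *data atoms* and $n$ live *control atoms*, and $\sigma$ will take its values among them. Let $\Pi'$ consist of the clauses of $\Pi$ which are not made true, with their false literals erased. A refutation of $\sigma(\Phi)$ inside $\Pi$ would give one inside $\Pi'$.

Let $\mathcal J$ consist of the sets $\mathrm{var}(C)$ and $\mathrm{var}(C)\cup\{a\}$, for $C\in\Pi'$ and $a$ live. Then $|\mathcal J|\le n^t$, and each member has at most $n^{0.6}+1$ elements.

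The next lemma limits the sets of data atoms which the adversary will make true. Its proof is a dimension count of the kind familiar from the polynomial method [11].

**Lemma 3.2 :** *There is a family $\mathcal G$ of sets of data atoms, containing the empty set and closed under subsets, with the following properties.*

*(G1) If the set of data atoms negated in a clause of $\Pi'$ belongs to $\mathcal G$, it has fewer than $t$ elements.*

*(G2) If $H\in\mathcal G$ and $|H|\le2t$, the set $F(H)$ of data atoms $a$ with $H\cup\{a\}\notin\mathcal G$ has $O(n^{5/6}\sqrt{\ln n})$ elements.*

**Proof :** Divide the data atoms into $b=\Theta(n^{2/3})$ blocks of size at most $\lceil n^{1/3}\rceil$, and identify the atoms with distinct real numbers. Call a set *scattered* if it has at most one atom in each block.

Let $\Delta=\lfloor n^{1/6}\rfloor$. Consider the real polynomials $P(z_1,\dots,z_b)$ of degree less than $\Delta$ in each variable. They form a space of dimension $\Delta^b$. For a scattered set $H$, let $P_H$ be obtained by substituting for $z_i$ the atom of $H$ in block $i$, whenever there is one.

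For each clause of $\Pi'$ whose negated data atoms form a scattered set of size at least $t$, select $t$ of them, and require that $P_H$ be the zero polynomial for the selected set $H$. Each requirement consists of $\Delta^{b-t}$ homogeneous linear equations. Since $|\Pi'|<\Delta^t$, some nonzero $P$ meets all the requirements.

Let $\mathcal G$ be the family of scattered sets $H$ such that $P_H$ is not the zero polynomial. It contains the empty set, is closed under subsets, and satisfies (G1). If $H\in\mathcal G$ misses block $i$, fewer than $\Delta$ values of $z_i$ make $P_H$ vanish identically. Hence $|F(H)|\le2t\lceil n^{1/3}\rceil+b\Delta$. Q.E.D.

We now choose the images of the data variables. Conditions (A1) and (A2) below are those of a Nisan-Wigderson design [13].

**Lemma 3.3 :** *One can attach a set $A_v$ of data atoms to each node $v$ other than the root so that:*

*(A1) $|A_v|\ge W/2$;*

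*(A2) $|A_u\cap A_v|\le20\ln n$ for $u\ne v$;*

*(A3) $|A_v\cap(J\cup F(H))|\le W/4$ whenever $J\in\mathcal J$, $H\in\mathcal G$ and $|H|\le2t$;*

*(A4) for every level $\ell\ge1$, every set $H$ of at most $2t$ data atoms, and every prescription of $s/2+1$ bits of the label, more than $n$ nodes $v$ of level $\ell$ have the prescribed bits and satisfy $A_v\cap H=\emptyset$.*

**Proof :** Put each data atom in each $A_v$ independently with probability $W/n$. We show that each property fails with probability $o(1)$.

For one node, (A1) fails with probability at most $e^{-W/8}$. For one pair, the intersection has mean $\ln n$, so (A2) fails with probability at most $(e/20)^{20\ln n}\le n^{-39}$. There are $n^7$ nodes and at most $n^{14}$ pairs.

In (A3), the set $J\cup F(H)$ has at most $n^{6/7}$ elements and does not depend on the sets $A_v$. One case therefore fails with probability at most $(4e\,n^{-1/7})^{W/4}\le n^{-W/30}$. The number of cases is at most $n^7\,n^t\,(n+1)^{2t}\le n^{4t}\le n^{W/50}$.

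In (A4), there are $2^{s/2-1}=n^3/2$ candidate nodes. Each avoids $H$ independently, with probability at least
$$(1-W/n)^{2t}\ge e^{-4tW/n}\ge n^{-1/50}.$$
The mean number of suitable nodes exceeds $n^2$, so one case fails with probability at most $e^{-n^2/8}$. There are at most $n\,2^n3^s$ cases. Q.E.D.

Let $\sigma$ map $x_{v,1},\dots,x_{v,n}$ onto $A_v$, and put $A_{\rm root}=\emptyset$. From now on each data variable of $\Psi$ is read as its image, so that $X_v$ is the disjunction of $A_v$.

It remains to send the variables $g_i$ to control atoms. Given such a choice, let $\lambda_g=\sigma(g_1)+\dots+\sigma(g_D)$, a linear form modulo 2. For a set $J$ of live atoms, call a set $T$ of control variables *$J$-local* if $|T|\le t$ and $\sum_{g\in T}\lambda_g$ involves only atoms of $J$. Let $\mathrm{cl}(J)$ be the union of the $J$-local sets. It increases with $J$. This use of short linear combinations follows [15] and [16].

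**Lemma 3.4 :** *The atoms $\sigma(g_i)$ can be chosen so that $\mathrm{cl}(\emptyset)=\emptyset$ and $|\mathrm{cl}(J)|\le t$ for all $J\in\mathcal J$. The following then holds for $J\subseteq J'$ in $\mathcal J$. Let $\beta$ assign the control atoms of $J$, and let $\gamma$ assign $\mathrm{cl}(J')$. If the equations $\lambda_g=\gamma(g)$ for $g\in\mathrm{cl}(J)$ have a solution extending $\beta$, so do the equations for all $g\in\mathrm{cl}(J')$.*

**Proof :** Choose the atoms uniformly and independently. Fix $J\in\mathcal J\cup\{\emptyset\}$ and a set $T$ of size $j\le t$, and expose its $Dj$ atoms in order. Call a draw *old* if its atom lies in $J$ or has been drawn before. Whatever the earlier draws, this has probability at most $(|J|+Dt)/n\le n^{-1/3}$.

If $T$ is $J$-local, each atom outside $J$ is drawn an even number of times, so at least half the draws are old. This has probability at most $2^{Dj}n^{-Dj/6}\le n^{-20j}$. There are at most $n^{16j}$ sets of size $j$, so some set of size $j$ is $J$-local with probability at most $n^{-4j}$.

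Sum this over $j\ge1$ for $J=\emptyset$, and over $j>t/2$ for the at most $n^t$ members of $\mathcal J$. The total is $o(1)$. We may therefore assume that $\mathrm{cl}(\emptyset)=\emptyset$, and that for $J\in\mathcal J$ all $J$-local sets have size at most $t/2$.

The $J$-local sets are then closed under symmetric difference. Each element of $\mathrm{cl}(J)$ thus lies in exactly half of them, so their average size is $|\mathrm{cl}(J)|/2$. Hence $|\mathrm{cl}(J)|\le t$.

Finally, suppose that the larger system has no solution extending $\beta$. Then for some $T\subseteq\mathrm{cl}(J')$ the form $\sum_{g\in T}\lambda_g$ involves only atoms of $J$, and its value under $\beta$ differs from $\sum_{g\in T}\gamma(g)$. Since $|T|\le t$, the set $T$ is $J$-local and lies in $\mathrm{cl}(J)$. So the smaller system has no such solution either. Q.E.D.

The map $\sigma$ is now fixed. Let $\alpha$ be a partial assignment of data atoms and pointer variables, and let $H(\alpha)$ be its set of true data atoms. We call $\alpha$ *safe* if $H(\alpha)\in\mathcal G$ and there is a *path* $v_0,\dots,v_m$, with $v_i$ of level $i$, such that:

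- for $i<m$, $\alpha$ assigns more than $s/2$ pointer variables of $v_i$, all in agreement with the label of $v_{i+1}$;
- $\alpha$ assigns at most $s/2$ pointer variables of $v_m$;
- $H(\alpha)$ meets none of the sets $A_{v_i}$.

The empty assignment is safe. Every restriction of a safe assignment is safe, since we can cut the path at its first node with at most $s/2$ assigned pointer variables.

**Lemma 3.5 :** *Let $\alpha$ be safe, with at most $t$ assigned pointer variables and $|H(\alpha)|\le2t$. Suppose that all but at most $t$ of its false data atoms lie in one set $J\in\mathcal J$. Then each of the following can be achieved by adding at most one value, while keeping $\alpha$ safe:*

*(a) making a given unassigned data atom false;*

*(b) assigning a given pointer variable;*

*(c) making some literal of a given clause of $\Psi$ true.*

**Proof :** Since $s\ge8\ln n$, the path satisfies $m\le2t/s\le t/(4\ln n)$. In particular $m+1<n$. Part (a) is immediate.

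For (b), suppose the variable is unassigned. If it belongs to $v_i$ with $i<m$, use the label of $v_{i+1}$. If its node is off the path, use either value. If it belongs to $v_m$, *either value is also allowed*. Indeed, the path needs changing only if $v_m$ now has $s/2+1$ assigned variables. By (A4), more than $n$ nodes of level $m+1$ agree with these values and avoid $H(\alpha)$. At most $t$ of them have an assigned pointer variable, and any other one may serve as $v_{m+1}$.

For (c), let $v$ be the node of the clause in (3) or (4). There are three cases.

- *$v=v_m$.* The clause has the form (3). Give an unassigned pointer variable of $v$ the value opposite to the corresponding bit of $c$, as allowed in (b).

- *$v=v_i$ with $i<m$.* The clause again has the form (3). If $c$ differs from the label of $v_{i+1}$, use (b) on a bit where they differ. Otherwise $x_{u,j}$ is an atom of $A_{v_{i+1}}$. It is not true, so it is false or can be made false.

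- *$v$ is off the path.* If $A_v$ meets $H(\alpha)$ there is nothing to do. Otherwise we look for an atom of $A_v$ which is outside the sets $A_{v_i}$, is not false, and is not in $F(H(\alpha))$. By (A2), the first condition excludes at most $20m\ln n\le5t$ atoms. By (A3), the other two exclude at most $W/4+t$. Since $W/2-W/4-6t>0$, such an atom exists by (A1). Making it true preserves safety. Q.E.D.

**End of the proof of Theorem 3 :** Suppose that $\sigma(\Phi)$ has a refutation inside $\Pi'$. A *position on* $J\in\mathcal J$ consists of three things:

- a safe assignment $\alpha$;
- for each clause of $\Psi$ having a link variable in $\mathrm{cl}(J)$, a *witness*, that is, the index $i$ of one of its literals which is true under $\alpha$;
- an assignment $\beta$ of the control atoms of $J$.

We impose two conditions. First, the domain of $\alpha$ consists exactly of the data atoms of $J$, the pointer variables in $\mathrm{cl}(J)$, and the atoms or pointer variables of the witness literals. Second, define $\gamma$ on $\mathrm{cl}(J)$ by following $\alpha$ on pointer variables, and by making a link variable $y_j$ true exactly when $j\ge i$, where $i$ is the witness of its clause. The equations $\lambda_g=\gamma(g)$, $g\in\mathrm{cl}(J)$, must have a solution extending $\beta$.

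A position on $J$ restricts to a position on any subset of $J$ in $\mathcal J$. We walk backwards through the refutation, holding at each clause $C$ a position on $\mathrm{var}(C)$ such that $\alpha$ and $\beta$ falsify $C$. At the final clause the empty position will do, because $\mathrm{cl}(\emptyset)=\emptyset$. At a weakening we restrict the position.

Suppose that $C$ comes from a resolution on $a$. Put $J=\mathrm{var}(C)$ and $J'=J\cup\{a\}$. The true data atoms of $J$ are those negated in $C$. They form a subset of $H(\alpha)$, so there are fewer than $t$ of them by (G1).

We extend $\alpha$ step by step with Lemma 3.5. If $a$ is an unassigned data atom, we make it false. Then we treat the new elements of $\mathrm{cl}(J')$ in turn, assigning each pointer variable and supplying each missing witness.

The hypotheses of the lemma hold throughout, with the set $J'$. Indeed, each assigned pointer variable and each witness is accounted for by a different element of $\mathrm{cl}(J')$, so there are at most $t$ of them. Each true data atom lies in $J$ or comes from a witness. Each false data atom lies in $J'$ or comes from a witness.

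The new $\gamma$ extends the old one. By Lemma 3.4, its equations have a solution extending $\beta$, and we use this solution to extend $\beta$ to the control atoms of $J'$. We now have a position on $J'$. It falsifies one of the two premises, and we restrict it to that premise.

The walk ends with a position falsifying a clause of $\sigma(\Phi)$. Let $J$ be the set of atoms of this clause, and let $K$ be the clause (5) from which it arose. For each control variable $g$ of $K$, all the atoms $\sigma(g_i)$ lie in $J$. Hence $g\in\mathrm{cl}(J)$, and $\gamma(g)$ is the value of $\lambda_g$ under $\beta$. So $\gamma$ and $\alpha$ falsify $K$.

But $K$ contains a link variable, so the clause of $\Psi$ from which it was split has a witness $i$. The values of the link variables satisfy every clause in (5), except possibly $y_{i-1}\vee l_i\vee\neg y_i$, and there $l_i$ is true. This is a contradiction. Q.E.D.

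**Corollary :** *Fix $k\ge420$ and a sufficiently large constant $d$. Consider the bases with at most $N$ atoms and at most $N^d$ clauses of width at most $k$, in which each inconsistent environment has an optimal refutation of length at most $N^d$. The worst-case length of a shortest complete derivation is $N^{\Theta(\sqrt{N\log N})}$.*

**Proof :** The upper bound is Theorem 1. For the lower bound, apply Theorems 2 and 3 with the largest power of two $n$ such that $4n\le N$. Q.E.D.

## 6. Illustrative example

A small base shows where the cost comes from. A meeting is chaired by Albert if the hypothesis $h$ holds, and by John otherwise. The chair will probably come, and in that case the meeting will probably be long. Write $a$ and $j$ for the presence of Albert and John, and $\mu_h$ for the characteristic function of $h$. To prove that the meeting is long, we refute

| | Clause | Weight |
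|---|---|---|
| C0 | $\neg\text{long}$ | $1$ |
| C1 | $a$ | $\min(0.8,\mu_h)$ |
| C2 | $\neg a\vee\text{long}$ | $\min(0.6,\mu_h)$ |
| C3 | $j$ | $\min(0.8,\mu_{\neg h})$ |
| C4 | $\neg j\vee\text{long}$ | $\min(0.6,\mu_{\neg h})$ |

Each environment needs two resolution steps. A complete derivation has to resolve on both $a$ and $j$, since either atom may play the role of the chair. It can then merge the two results into $(\text{long}\ (N\ 0.6))$ and share the last step.

In $\mathcal H_n$, the short refutation passes through the clauses $X_v$. In the hard environments these involve about $W$ atoms, which the hypotheses choose freely. Theorem 3 shows that no reorganization of the proofs achieves much more sharing than keeping one line for every clause of width $O(W)$.

## 7. Short refutations and width

The first statement of Theorem 3 does not mention weights, and it has a consequence for classical resolution.

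**Theorem 4 :** *For infinitely many $N$ there is a set of clauses of width at most 420, on at most $N$ atoms, which has a refutation of length $N^{O(1)}$ and all of whose refutations have width $\Omega(\sqrt{N\log N})$.*

**Proof :** Let $N=4n$, and let $\Pi$ be the set of all clauses of width at most $h=\lfloor t/16\rfloor$. Then $|\Pi|\le(8n+1)^h\le n^{t/8}$. Theorem 3 gives a set $\sigma(\Phi)$ with no refutation of width at most $h$, and Theorem 2 gives it a refutation of polynomial length. Q.E.D.

Thus the factor $\sqrt{\ln S}$ in (BW) is needed when $S$ is a polynomial of sufficiently large degree. Theorem 3 says more. Suppose that a search procedure fixes its candidate clauses in advance, knowing only the number of atoms, and must succeed on all formulas of width 420 having such short refutations. Then it needs $N^{\Omega(\sqrt{N\log N})}$ candidates. Selecting the candidates by width is therefore optimal, up to the constant in the exponent.

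## 8. Concluding remarks

With numerical weights, an optimal possibilistic refutation is just a classical refutation of one level cut. With variable weights, a derivation must contain a refutation for every environment. We have seen that this can force essentially the whole cost of exhaustive bounded-width search, even when each environment is easy and the final weight is the constant 1.

The lower bound concerns resolution with weights that depend only on hypotheses. It does not apply to stronger proof systems, or to procedures which first read the environment. The constants are large and we have not tried to reduce them. We have not proved a matching bound for clauses of width 3, nor for environments whose shortest refutations have superpolynomial length.
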